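\documentclass{llncs}
\begin{document}

\title{Selfish Bin Covering: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
For the bin covering game with proportional payoffs, Cao and Yang determined the price of anarchy, the price of stability, the complexity and the approximability of six kinds of equilibria. We give a simpler proof of their whole table of results. One loop, the largest-first rule of selfish load balancing, yields both polynomial algorithms. One exchange between two bins yields the remaining prices of stability equal to 1. One family of instances gives all the ratios $1/2$, and one parity argument gives all the hardness results. As in the original, the only results taken from outside are the NP-hardness of the partition problem and the asymptotic approximation scheme for ordinary bin covering.
\end{abstract}

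\section{Introduction}

An instance $G$ of the {\it bin covering problem} consists of $n$ items with positive integer {\it sizes} $a_1,\dots,a_n$ and an integer {\it volume} $b$ larger than every size. A set of items is {\it covered} if its total size is at least $b$. The goal is to partition the items into bins, as many of them covered as possible. We write $OPT(G)$ for the maximum, and assume that it is at least 1.

In {\it selfish bin covering}, introduced by Cao and Yang (\cite{cy09}), each item is an agent who chooses its own bin. A covered bin earns 1, which its members share in proportion to their sizes. An uncovered bin earns nothing. The {\it social welfare} $p(\pi)$ of a partition $\pi$ is thus its number of covered bins. For an equilibrium concept $X$, let $X(G)$ be the set of equilibria of $G$. The {\it price of anarchy} and the {\it price of stability} are
$$PoA^{X}=\inf_G\min_{\pi\in X(G)}\frac{p(\pi)}{OPT(G)},\qquad
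PoS^{X}=\inf_G\max_{\pi\in X(G)}\frac{p(\pi)}{OPT(G)}.$$

Cao and Yang study the Nash equilibrium (NE), three fireable Nash equilibria (FNE(I), FNE(II), FNE(III)), the strong Nash equilibrium (SNE) and the modified strong Nash equilibrium (M-SNE). Each is defined below in its own section. Their main result is the following.

\medskip
\noindent{\bf Main Theorem (Cao and Yang).} {\it Every instance has equilibria of all six kinds, and the entries of Table 1 hold.}

\begin{table}[!h]
\caption{Main Results}
\begin{center}
\begin{tabular}{c|cccc|c}
\hline
Equilibria&~PoA~&~PoS~&~Complexity~&~Approximability~&~Theorems\\
\hline
NE&0&1&$O(1)$&AFPTAS&1\\
FNE(I)&0.5&1&$O(n^2)$&AFPTAS&2, 4\\
FNE(II)&0.5&1&NP-hard&NP-hard&3, 4, 6\\
FNE(III)&0.5&1&NP-hard&NP-hard&3, 4, 6\\
M-SNE&0.5&1&NP-hard&NP-hard&5, 6\\
SNE&0.5&0.5&NP-hard&NP-hard&4, 6\\
\hline
\end{tabular}
\end{center}
\end{table}

The complexity column refers to finding some equilibrium, with time counted in arithmetic operations and comparisons. AFPTAS means that, given $\epsilon>0$, an equilibrium can be found in time polynomial in $n$ and $1/\epsilon$, with welfare at least $(1-\epsilon)OPT$ once $OPT$ exceeds a constant depending on $\epsilon$. An approximation algorithm must return an equilibrium on every instance, so NP-hardness in the complexity column implies it in the next.

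We prove the whole theorem without using any lemma of \cite{cy09}. The proof is simpler in three places.

\begin{enumerate}
\item The original uses a four-step algorithm for NE, and a separate two-lemma analysis of migrations for FNE(I). Here both come from one loop with one invariant (Lemma 2). For NE, the time needed to turn a given partition into an equilibrium drops from $O(n^2)$ to $O(n\log n)$. For FNE(I), the original counts $O(n^2)$ migrations, and our bound also pays for finding them.
\item The original uses a vector-valued potential, a five-step repair for FNE(III), and another lemma for M-SNE. Here we take an optimal partition with the least product of loads and make one exchange (Lemma 4).
\item Two families of bad instances are reduced to one (Theorem 4), and three hardness proofs to one argument on two instances (Theorem 6).
\end{enumerate}

\section{Related work}

{\bf The bin covering problem} goes back to Assmann et al.\ (\cite{ajkl84}). Csirik, Johnson and Kenyon (\cite{cjk01}) gave an asymptotic approximation scheme, and Jansen and Solis-Oba (\cite{js03}) a fully polynomial one. The two AFPTAS entries of Table 1 imply the latter result, so every proof of them has to cite it or reprove it. We cite it, as \cite{cy09} does.

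\medskip
\noindent{\bf Selfish bin covering} is due to Cao and Yang, and their proof is the only one of Table 1 that we know. Our comparisons refer to the arXiv text; we have not consulted the later journal version. We keep from it the use of FFD, the bound $2b$ on the load of a minimal covered bin, and the greedy construction of an SNE. The instances in Theorem 4 are a trimmed form of theirs. The two instances in Theorem 6 are theirs too, and only the joint analysis is new.

\medskip
\noindent{\bf Selfish load balancing} supplies our loop. Even-Dar, Kesselman and Mansour (\cite{ekm07}) showed that on identical machines, letting the largest dissatisfied job move to a least loaded machine reaches an equilibrium within $n$ moves; see also \cite{fglmr03,v07}. Chen et al.\ (\cite{ceks13}) showed that the price of stability is 1 when the objective is the minimum load. When all bins are covered, Lemma 2 is the known largest-first argument, and Theorem 1 is an application of it. What we add is that the argument survives the threshold $b$, and that it preserves minimality (Lemma 3).

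\medskip
\noindent{\bf Selfish bin packing} was introduced by Bil\`o (\cite{b06}). Epstein and Kleiman (\cite{ek08}) described its strong equilibria by a greedy procedure, of which Lemma 5 is the covering analogue. The migration count in \cite{cy09} follows Yu and Zhang (\cite{yz08}), and is not used here. Symmetric functions of the loads are standard potentials; D\'osa and Epstein (\cite{de12}), for example, use a sum of squares. The product in Lemma 4 is a device of the same kind.

\section{Notations and preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents, numbered so that
$$a_1\geq a_2\geq\cdots\geq a_n.$$
The {\it load} of $C\subseteq N$ is $s(C)=\sum_{j\in C}a_j$. We write $C+j$ and $C-j$ for adding and deleting an agent, and $B(j)$ for the bin of $j$ in the current partition. A covered set is {\it minimal covered} if deleting any one member leaves it uncovered.

A partition is {\it reasonable} if it has at most one uncovered bin. We call this bin $U$, and put $U=\emptyset$ if there is none. As in \cite{cy09}, equilibria are taken among reasonable partitions. A reasonable partition is {\it rational} if all its covered bins are minimal covered.

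A set $C$ {\it blocks} a partition if $C$ is covered and $s(C)<s(B)$ for every covered bin $B$ that meets $C$. This says exactly that all members of $C$ would gain by forming the bin $C$. A covered bin $B$ fails to be minimal covered iff some set $B-j$ blocks.

\begin{lemma}
(a) Any partition can be made rational in $O(n\log n)$ time without decreasing the social welfare.

(b) Every rational partition $\pi$ has $p(\pi)\geq OPT/2$.
\end{lemma}
\begin{proof}
(a) The procedure FFD reads a set of items in non-increasing order of size, and closes a bin whenever the items read since the last closing are covered. Each closed bin is minimal covered, since its last item is its smallest. Apply FFD to each given bin, and then once to all the leftovers together. Every covered bin yields at least one closed bin.

(b) A minimal covered bin has load less than $2b$. Hence $b\cdot OPT\leq s(N)<(2p(\pi)+1)b$, and so $OPT\leq 2p(\pi)$.\qed
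\end{proof}

We use two published results.

\begin{itemize}
\item (\cite{js03}) Given $\epsilon>0$, one can find in time polynomial in $n$ and $1/\epsilon$ a partition that has at least $(1-\epsilon)OPT$ covered bins whenever $OPT$ exceeds a constant depending only on $\epsilon$.
\item (\cite{gj79}) The {\it partition problem} is NP-hard: given positive integers $e_1,\dots,e_r$ with even sum $2T$, decide whether some of them sum to $T$. We may assume that every $e_i\leq T$, since otherwise the answer is no.
\end{itemize}

\section{Nash equilibrium}

A reasonable partition is an NE if no agent gains by moving alone to another bin. Opening a new bin never pays, since $a_j<b$.

Let $L$ be the least load of a bin in the current partition. Call agent $i$ {\it restless} if
$$b\leq L+a_i<s(B(i)).$$

\begin{center}
Algorithm {\it SWEEP}$(j)$\\[2pt]
{\bf for} $i=j,j+1,\dots,n$: {\bf if} $i$ is restless, move it to a bin of load $L$.
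\end{center}

\begin{lemma}
During SWEEP$(j)$ the value $L$ never decreases. At the end, none of the agents $j,\dots,n$ is restless.
\end{lemma}
\begin{proof}
Suppose that agent $h$ moves, and let $L$ and $L'$ be the least loads before and after the move. The bin that $h$ leaves keeps load greater than $L$, so $L'\geq L$. The bin that $h$ enters gets load $L+a_h\leq L'+a_h$. Thus no agent is restless just after its own turn.

Now let $i<h$ be an agent that is not restless before $h$ moves. Since $L+a_i\geq L+a_h\geq b$, this means that $s(B(i))\leq L+a_i$. The only bin that grows reaches load $L+a_h\leq L+a_i$. So after the move we still have $s(B(i))\leq L+a_i\leq L'+a_i$, and $i$ is not restless.\qed
\end{proof}

\begin{theorem}
(a) $\{N\}$ is always an NE, and $PoA^{NE}=0$.

(b) Any partition can be turned into an NE in $O(n\log n)$ time without decreasing the social welfare. Hence $PoS^{NE}=1$, and the best NE admits an AFPTAS.
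\end{theorem}
\begin{proof}
(a) In $\{N\}$ there is no other bin to join. With $b=2$ and $2t$ items of size 1, its welfare is 1 while $OPT=t$.

(b) If no bin is covered, return $\{N\}$. Otherwise empty the uncovered bins into a covered one, so that $L\geq b$, and run {\it SWEEP}$(1)$, keeping the loads in a heap. By Lemma 2, all bins stay covered and finally nobody is restless. Then $s(B(i))\leq L+a_i\leq s(B)+a_i$ for every agent $i$ and every bin $B$, so we have an NE. For the last sentence, start from an optimal partition, or from the output of \cite{js03}.\qed
\end{proof}

\section{Fireable Nash equilibria}

\subsection{Definitions}

We state the definitions of \cite{cy09} in terms of blocking sets. In each of them an agent $j$ joins another bin, and $F$ is the part of that bin which is not fired.

\begin{definition}
A rational partition is an FNE(I), FNE(II) or FNE(III), respectively, if it is not blocked by any minimal covered set of the form

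(I) $U+j$, where $j\notin U$;

(II) $F+j$, where $F\subseteq U$ and $j\notin U$;

(III) $F+j$, where $F$ is a subset of a bin other than $B(j)$.
\end{definition}

Since $a_j<b$, a covered set $F+j$ has $F\neq\emptyset$. It therefore blocks iff it is lighter than each of the two bins involved that is covered, which is the inequality used in \cite{cy09}. Clearly FNE(III) implies FNE(II), and FNE(II) implies FNE(I).

\subsection{Repeated sweeps}

\begin{lemma}
Start from a rational partition. As long as some agent $j\notin U$ makes $U+j$ a minimal covered blocking set, run SWEEP$(j)$. This ends in $O(n^2)$ time at an FNE(I) with the same social welfare.
\end{lemma}
\begin{proof}
If $U=\emptyset$, there is no such $j$. Otherwise $U$ is the unique lightest bin, so $i$ is restless iff $i\notin U$ and $U+i$ blocks. Call the move of a restless agent $i$ {\it legal} if $U+i$ is minimal covered. The bin that $i$ leaves was minimal covered, so it becomes the new $U$. Hence a legal move keeps the partition rational and the welfare unchanged.

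Every move is legal. The first move of a sweep is legal by the choice of $j$. Suppose that $h$ has just left the minimal covered bin $B$ by a legal move, and that $i>h$ moves next. Then $i$ forms the covered bin $B-h+i$. Deleting $i$ from it leaves the uncovered set $B-h$. Deleting another member $l$ leaves load at most $s(B-l)<b$, because $a_i\leq a_h$. So this move is legal too.

By Lemma 2, none of $j,\dots,n$ is restless after {\it SWEEP}$(j)$. The next sweep therefore starts at a smaller index, and there are at most $n$ sweeps.

Store the bin of each agent and the load of each bin. One scan finds the smallest size in $U$, and a second finds a suitable $j$ if there is one. Each turn of a sweep takes constant time, since after a move the lightest bin is the one just left. So each sweep costs $O(n)$.\qed
\end{proof}

\subsection{The potential function}

The {\it potential} of a partition is the product of the loads of its covered bins. Among the reasonable partitions with welfare $OPT$, which exist by Lemma 1(a), let $\pi^*$ have the least potential.

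\begin{lemma}
Every set that blocks $\pi^*$ meets at least three bins. In particular, $\pi^*$ is rational.
\end{lemma}
\begin{proof}
Suppose that $C$ blocks and meets at most two bins. Being covered, $C$ meets a covered bin $B$.

If $C\subseteq B\cup U$, replace $B$ and $U$ by $C$ and $(B\cup U)\setminus C$. The latter set is uncovered, as the welfare cannot exceed $OPT$. Since $s(C)<s(B)$, the potential falls.

Otherwise $C\subseteq B\cup B'$ for a second covered bin $B'$ that meets $C$. Put $x=s(B)$, $y=s(B')$ and $c=s(C)$, so that $c<\min\{x,y\}$. Replace $B$ and $B'$ by $C$ and $(B\cup B')\setminus C$. The latter set is covered, as its load is $x+y-c>y$. The potential falls again, because
$$xy-c(x+y-c)=(x-c)(y-c)>0.$$

Both cases contradict the choice of $\pi^*$. Finally, a set $B-j$ meets only one bin, so no such set blocks, and $\pi^*$ is rational.\qed
\end{proof}

\subsection{Main results}

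\begin{theorem}
An FNE(I) can be computed in $O(n^2)$ time, $PoS^{FNE(I)}=1$, and the best FNE(I) admits an AFPTAS.
\end{theorem}
\begin{proof}
Apply Lemma 1(a) and then Lemma 3, starting respectively from $\{N\}$, from an optimal partition, and from the output of \cite{js03}.\qed
\end{proof}

\begin{theorem}
$PoS^{FNE(II)}=PoS^{FNE(III)}=1$.
\end{theorem}
\begin{proof}
Every set in Definition 1 meets at most two bins. By Lemma 4, the optimal partition $\pi^*$ is an FNE(III), and hence an FNE(II).\qed
\end{proof}

\section{Strong Nash equilibrium}

A reasonable partition is an SNE if no group of agents can all gain by forming a new bin, that is, if no set blocks it. An SNE is therefore rational, and is a fireable equilibrium of all three types.

\begin{lemma}
An SNE exists, and one can be computed in $O(n\cdot s(N))$ time.
\end{lemma}
\begin{proof}
While the remaining items form a covered set, remove a lightest covered subset of them and make it a bin. The final remainder is $U$. Given any covered set $C$, let $B$ be the first removed bin that meets it. All of $C$ was available when $B$ was chosen, so $s(B)\leq s(C)$, and $C$ does not block.

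There are at most $s(N)/b$ rounds. A lightest covered subset has load less than $2b$, so the subset sum dynamic program finds it in $O(nb)$ time.\qed
\end{proof}

\begin{theorem}
$PoS^{SNE}=0.5$. Moreover, $PoA^X=0.5$ for every concept $X$ such that each SNE is an $X$-equilibrium and each $X$-equilibrium is rational. This includes SNE, FNE(I), FNE(II) and FNE(III).
\end{theorem}
\begin{proof}
By Lemmas 1(b) and 5,
$$0.5\leq PoA^X\leq PoA^{SNE}\leq PoS^{SNE},$$
so it suffices to show that $PoS^{SNE}\leq 0.5$.

For $t\geq2$, take $b=2t$, with $t$ small items of size 2 and $t$ large items of size $2t-1$. Pairing small items with large ones gives $OPT\geq t$. The set $S$ of small items is the only set of load exactly $b$, since a set with one large item has odd load and two large items already exceed $b$. So $S$ blocks every partition in which it is not a bin.

In an SNE, then, $S$ is a bin, and every other covered bin needs two large items. The welfare is at most $1+t/2$, and $(1+t/2)/t\to0.5$ as $t\to\infty$.\qed
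\end{proof}

\section{Modified strong Nash equilibrium}

\begin{definition}
A rational partition is an M-SNE if it is not blocked by any minimal covered set $U\cup E$, where $E$ is a subset of a covered bin $B$.
\end{definition}

A covered set of this form blocks iff $s(U)<s(B\setminus E)$, which is the inequality used in \cite{cy09}. Every SNE is an M-SNE.

\begin{theorem}
$PoA^{M\mbox{-}SNE}=0.5$ and $PoS^{M\mbox{-}SNE}=1$.
\end{theorem}
\begin{proof}
The first claim is a case of Theorem 4. A set $U\cup E$ meets at most two bins, so $\pi^*$ is an M-SNE by Lemma 4.\qed
\end{proof}

\begin{theorem}
For each of FNE(II), FNE(III), SNE and M-SNE, computing an arbitrary equilibrium is NP-hard.
\end{theorem}
\begin{proof}
Every FNE(III) and every SNE is an FNE(II), so it suffices to treat FNE(II) and M-SNE. Given an instance $e_1,\dots,e_r$ of the partition problem with sum $2T$, let $S$ be a set of small items of sizes $2e_1,\dots,2e_r$. Thus $s(S)=4T$. Add large items, and define $b$ and a set $Z$, as follows.

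\begin{center}
\begin{tabular}{l|c|c|c}
&large items&$b$&$Z$\\
\hline
FNE(II)~&~$u,v$, each of size $2T+1$~&~$4T+1$~&~$\{u,v\}$\\
M-SNE&$u$, of size $2T-1$&$4T-1$&$S$
\end{tabular}
\end{center}

In both instances all sizes are below $b$, the volume $b$ is odd, and $b\leq s(N)\leq2b$. The set $Z$ is minimal covered, with load $b+1$. Every other minimal covered set contains exactly one large item, and so has odd load.

We claim that the answer is yes iff the equilibrium has a bin of load exactly $b$. Such a bin consists of one large item and small items of total size $2T$, so it gives a solution.

Conversely, let $D\subseteq S$ have load $2T$, and consider a rational partition with no bin of load $b$. Since $b\leq s(N)\leq 2b$, it has exactly one covered bin $B$, and $U=N\setminus B$. If $B=Z$, then $D+u$, of load $b$, blocks. If $B\neq Z$, then $s(B)$ is odd and hence at least $b+2$, so $Z$ blocks.

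In either case the blocking set is minimal covered. In the first instance it contains exactly one member of $B$, so the partition is not an FNE(II). In the second instance it contains all of $U$, so the partition is not an M-SNE.\qed
\end{proof}

This completes the proof of the Main Theorem.

\section{Further discussions}

The hardness in Theorem 6 is only weak, by Lemma 5. Finding the {\it best} NE or FNE(I) is NP-hard as well: both have welfare $OPT$, and the first instance of Theorem 6 has $OPT=2$ iff the answer is yes.

Two auxiliary statements of \cite{cy09} are not needed for Table 1 and have not been reproved. They are the bound on the number of FNE(I) migrations made in an arbitrary order, and the necessity half of the greedy description of SNEs.

It is also remarked in \cite{cy09} that every SNE is an NE. We have not used this, and it fails when an SNE is defined by the formation of new bins, as it is there and here. With $b=4$ and sizes $2,2,1$, no set blocks the partition that puts the two items of size 2 together and leaves the third alone. Yet the third item gains by joining them. No entry of Table 1 is affected.

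Finally, an NE needs one sweep, while our bound for an FNE(I) is $n$ sweeps. We do not know whether every partition can be turned into an FNE(I) in $O(n\log n)$ time without decreasing the social welfare.

\end{document}
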